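# Sample-Optimal Agnostic Boosting and Its Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic booster uses a weak learner for a reference class to compete with that class on arbitrary data. Da Cunha, Høgsgaard and Paudice (2026) gave a booster whose sample complexity is optimal up to logarithmic factors, and asked whether this is possible in fully polynomial time. We remove all logarithmic factors from their error bound and reduce the running time to $(2+\mathrm{err}^*/\varepsilon)^{O(d/\theta^2)}$ times a polynomial. Here $\mathrm{err}^*$ is the best error in the reference class, $\varepsilon$ the excess error, $d$ the VC dimension of the base class, and $\theta$ the advantage. We also prove a lower bound on the number of weak-learner calls. It matches this exponent in a broad range of parameters and answers their question in the negative for black-box boosters. Finally, we locate the error threshold above which fully polynomial time is possible.

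**Keywords:** Boosting, agnostic learning, sample complexity, oracle complexity.

## 1 Introduction

Boosting (Schapire, 1990; Freund and Schapire, 1997) builds an accurate classifier out of classifiers that barely beat a coin flip. Fix an input space $\mathcal X$, a reference class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ and a base class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ of VC dimension at most $d$, where $d\ge1$. For a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, write
$$\mathrm{err}_{\mathcal D}(g)=\mathbb P[g(x)\ne y],\qquad \mathrm{cor}_{\mathcal D}(g)=\mathbb E[y\,g(x)]=1-2\,\mathrm{err}_{\mathcal D}(g).$$

In the *realizable* setting, some member of $\mathcal F$ has error zero. There, a weak learner with advantage $\theta$ can be boosted to error $\varepsilon$ and confidence $1-\delta$ in polynomial time, using the optimal number $\Theta((d/\theta^2+\ln(1/\delta))/\varepsilon)$ of examples (Larsen and Ritzert, 2022).

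In the *agnostic* setting, $\mathcal D$ is arbitrary and the target error is $\mathrm{err}^*+\varepsilon$, where $\mathrm{err}^*=\inf_{f\in\mathcal F}\mathrm{err}_{\mathcal D}(f)$. Ben-David, Long and Mansour (2001) introduced boosting in this setting. We use the weak learners of Ghai and Singh (2024).

**Definition 1 (Agnostic weak learner).** A possibly randomized algorithm $\mathcal W$ with outputs in $\mathcal H$ is a *$(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner* for $\mathcal F$ if the following holds for every distribution $Q$ on $\mathcal X\times\{\pm1\}$. Given $m_0$ independent examples from $Q$, with probability at least $1-\delta_0$ it returns $h$ with
$$\mathrm{cor}_Q(h)\ge\gamma_0\sup_{f\in\mathcal F}\mathrm{cor}_Q(f)-\varepsilon_0 .$$

Throughout, $0<\varepsilon_0<\gamma_0<1$, $\delta_0\in(0,1)$ and $\theta=(\gamma_0-\varepsilon_0)/2$. A *booster* receives $n$ examples, the numerical parameters, and black-box access to $\mathcal W$. It is not given $\mathcal F$.

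Da Cunha, Høgsgaard, Paudice and Sun (2025) determined the sample complexity of this problem up to logarithmic factors, with a booster that takes time exponential in $n$. Da Cunha, Høgsgaard and Paudice (2026), henceforth CHP, improved the running time. Let $d^*$ be the dual VC dimension of $\mathcal H$, let $T=\min\{d^*,\ln n\}/\theta^2$, and let $d'=dT\ln T$. Their booster has excess error
$$O\Big(\sqrt{\mathrm{err}^*K'/n}+K'/n\Big),\qquad K'=d'\ln(e+n/d')+\ln(1/\delta).$$
It makes $O(n^{m_0+3})$ calls to $\mathcal W$ and runs in time $n^{O(m_0T)}$. CHP ask whether a near-optimal booster can run in time polynomial in all parameters.

Our main theorem improves both the error and the time.

**Theorem 2 (Asymptotic version of Theorem 5).** Let $K=\Theta(d/\theta^2)+\ln(1/\delta)$, as specified in Section 3. Given $n$ examples from any $\mathcal D$, with probability at least $1-\delta$, Algorithm 1 returns a classifier $v$ with
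$$\mathrm{err}_{\mathcal D}(v)\le \mathrm{err}^*+O\left(\sqrt{\frac{\mathrm{err}^*\,K}{n}}+\frac Kn\right),\tag{1}$$
and its running time is at most
$$\left(2+\frac{\mathrm{err}^*\,n}{K}\right)^{O(d/\theta^2)}\cdot\mathrm{poly}\left(n,m_0,\frac1{1-\delta_0}\right).\tag{2}$$
Here a call to $\mathcal W$ or an evaluation of a weak hypothesis counts as one step.

The rate (1) is optimal up to a universal constant (Appendix C). If $\mathrm{err}^*\le L$, then $n=\Theta(K(L+\varepsilon)/\varepsilon^2)$ examples give excess error $\varepsilon$, in time $(2+L/\varepsilon)^{O(d/\theta^2)}$ times a polynomial.

The exponent in (2) involves none of $m_0$, $d^*$ and $n$. For the usual value $m_0\approx d/\varepsilon_0^2$, it is smaller than that of CHP by a factor of order $\min\{d^*,\ln n\}/\varepsilon_0^2$. For small $m_0$, Proposition 12 gives a variant that attains (1) within their time bound and with fewer calls. So (1) never costs more than their bounds allow.

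The exponential factor in (2) cannot be avoided.

**Theorem 3.** There are universal constants $C,c>0$ such that the following holds. Let $d\ge8$, and let $L,\varepsilon>0$ satisfy $L+\varepsilon\le1/3$ and
$$s:=\frac{\varepsilon_0}{\gamma_0}-\frac{\varepsilon}{L+\varepsilon}>0 .$$
Let $m_0\ge C(d+\ln(1/\delta_0))/(s\theta)^2$, and consider a booster that uses $n$ examples. Suppose that, for every $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner with $\mathrm{VC}(\mathcal H)\le d$ and every distribution with $\mathrm{err}^*\le L$, with probability at least $2/3$ it makes at most $q$ calls and achieves error at most $L+\varepsilon$. Then
$$q\ge\tfrac12(2+L/\varepsilon)^{c s^2d/\theta}.$$
If also $d\ge C\ln\big(m_0\ln(n/\varepsilon)\big)$, then
$$q\ge\tfrac12(2+L/\varepsilon)^{c s^2d/\theta^2}.$$

For example, take $\gamma_0=\delta_0=1/2$, $\varepsilon_0=L=1/4$, $\varepsilon\le1/12$ and $m_0=\Theta(d)$. Every booster then needs $(1/\varepsilon)^{\Omega(d)}$ calls, whatever its sample size. This answers the question of CHP in the negative. When $s$ is bounded below by a constant, the second bound matches Theorem 2 up to the constant in the exponent.

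Let $\kappa=\gamma_0/(\gamma_0-\varepsilon_0)$. The condition $s>0$ says that the target error $L+\varepsilon$ is below $\kappa L$. This threshold is sharp.

**Theorem 4.** There is a booster running in time $\mathrm{poly}(n,m_0,\ln(1/\delta),1/(1-\delta_0))$ whose output satisfies, with probability at least $1-\delta$,
$$\mathrm{err}_{\mathcal D}(v)\le\kappa\,\mathrm{err}^*+O\left(\sqrt{\frac{d/\theta^2+\kappa\ln(1/\delta)}{n}}\right).$$

In particular, when $\varepsilon_0\le\gamma_0\varepsilon/3$, the optimal worst-case sample size $O(K/\varepsilon^2)$ is achievable in fully polynomial time.

## 2 Related works

The closest results are those of da Cunha et al. (2025) and CHP, described above. The former also handles real-valued weak hypotheses and unknown $\theta$, which we do not. Algorithm 1 takes $\theta$ and $d$ as inputs, where CHP take $\theta$ and $d^*$.

The efficient boosters of Kalai and Kanade (2009), Brukhim et al. (2020) and Ghai and Singh (2024, 2025) reach excess error $\varepsilon$ when $\varepsilon_0=O(\gamma_0\varepsilon)$. The best of their bounds is $\tilde O(d/(\gamma_0\varepsilon)^3)$ examples, of which $\tilde O(d/(\gamma_0\varepsilon)^2)$ must be labeled. Theorem 4 needs only $O(d/(\gamma_0\varepsilon)^2)$ in total at constant confidence. Its algorithm is essentially that of Brukhim et al., with nonnegative weights and a different generalization analysis.

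Gavinsky (2003) and Feldman (2010) obtained multiplicative guarantees of the form $\kappa\,\mathrm{err}^*$ under related definitions. Gavinsky also gave a lower bound on the attainable error in his model. Under Definition 1 the factor $\kappa$ can be beaten, and Theorem 3 measures the cost of doing so.

For a known VC class, Hanneke, Larsen and Zhivotovskiy (2024) obtained the analogue of (1) with extra logarithms in the last term. Mathiasen, Qian and Zhivotovskiy (2026) removed them. Their learner uses the traces of the class to orient a Boolean cube with exponentially many vertices in $n$. Our proof is independent of theirs. Taking $\mathcal H=\mathcal F$ and replacing the weak learner by a consistent-hypothesis oracle, it gives their rate in time $n^{O(d)}$, although our learner is randomized and needs $\delta$. Zou (2026) proved the optimal worst-case rate for partial concept classes, also by chaining one-sided approximations. That bound does not improve with $\mathrm{err}^*$, and the learner as stated enumerates $2^{n-1}$ labelings.

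We borrow several ingredients.

- Running a realizable learner on all relabelings is due to Hopkins et al. (2022). Pruning the relabelings one point at a time is standard; see, for example, Attias, Hanneke and Ramaswami (2026).
- Our count of the surviving labelings uses the Rademacher argument of da Cunha, Larsen and Zou (2026) for the $\gamma$-VC dimension of Alon et al. (2021).
- Like CHP, we measure error on the examples that the comparator labels correctly.
- The filtered majority of three follows Schapire (1990) and Simon (2015), and chaining goes back to Dudley (1967).
- Weak learners that hide the target behind random hypotheses appear in the lower bounds of Freund (1995) and Karbasi and Larsen (2024).

## 3 Notation and Preliminaries

We assume that $\mathcal X$ is countable and that arithmetic operations have unit cost. A sample used as a subscript stands for its empirical distribution. Powers of two may have negative exponents.

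There is a universal $c_0\ge1$ such that, for any points $x_1,\dots,x_k$ and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_{i=1}^k\sigma_ih(x_i)\le c_0\sqrt{d/k}.\tag{3}$$
This is the standard Rademacher bound for VC classes. Set
$$D=\lceil4c_0^2d/\theta^2\rceil\ge16,\qquad K=D+\ln(1/\delta).$$

We use two Chernoff bounds for a binomial variable $X$. If $\mathbb EX\le\mu$, then $\mathbb P[X>3\mu]\le e^{-\mu}$. If $\mathbb EX\ge\mu$, then $\mathbb P[X\le\mu/2]\le e^{-\mu/8}$.

For a classifier $g$, let $\mathrm{Mis}(g)=\{(x,y):g(x)\ne y\}$. Let $g_0$ be a formal symbol with $\mathrm{Mis}(g_0)=\emptyset$, and hence with error zero. Define $\Delta_{\mathcal D}(g,g')$ as the $\mathcal D$-mass of the symmetric difference of $\mathrm{Mis}(g)$ and $\mathrm{Mis}(g')$. This is a pseudometric.

To analyze Algorithm 1, fix $f\in\mathcal F$ with $\tau_f:=\mathrm{err}_{\mathcal D}(f)\le\mathrm{err}^*+1/n$. An example is *clean* if $y=f(x)$ and *noisy* otherwise. The *clean error* of $g$ is $\mathrm{cl}(g)=\mathbb P[g(x)\ne y=f(x)]$.

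With $b=\mathbb P[g(x)=y\ne f(x)]$, we have $\mathrm{err}_{\mathcal D}(g)-\tau_f=\mathrm{cl}(g)-b$ and $\Delta_{\mathcal D}(g,f)=\mathrm{cl}(g)+b$. Therefore
$$\mathrm{err}_{\mathcal D}(g)=\tau_f+2\,\mathrm{cl}(g)-\Delta_{\mathcal D}(g,f)\le\tau_f+\mathrm{cl}(g).\tag{4}$$

## 4 Algorithm and Overview of Analysis

The algorithm uses three basic routines.

- **Weak**$(Q)$ takes a finitely supported distribution on labeled points. It runs $\mathcal W$ on $M=\lceil C_0K\ln(n)/(1-\delta_0)\rceil$ independent samples from $Q^{m_0}$, where $C_0$ is a large constant. It returns the output most correlated with $Q$ if that correlation is at least $\theta$, and *fails* otherwise. A repeated query receives the stored answer.
- **Boost**$(Z)$ runs the realizable booster of Larsen and Ritzert on $Z$, with Weak as a weak learner of advantage $\theta/2$. If $Z$ is empty or a query fails, it returns the constant $+1$.
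- **Labelings**$(x_1,\dots,x_k)$ starts from the empty labeling. At step $i$ it extends every surviving labeling to $x_i$ in both ways. On each extension it runs $\lceil8\ln(2i)/\theta^2\rceil$ rounds of multiplicative weights against Weak. The extension survives if no query fails.

Below, $A$ and $B$ are the universal constants of Lemmas 6 and 9, and $C_1=\max\{2^{12},B+2\}$.

> **Refine**$(Z,U,j)$, for a sample $Z$ and a region $U\subseteq\mathcal X\times\{\pm1\}$
>
> 1. If more than $12A2^jD$ examples of $Z$ lie in $U$, return $\emptyset$.
> 2. Let $\Sigma$ be the output of Labelings on the points of those examples.
> 3. Repeat for $D\cdot64^D$ rounds. Mark each example of $Z$ outside $U$ independently with probability $2^{-j}$. For each $\sigma\in\Sigma$, run Boost on the subsequence of $Z$ formed by the marked examples and the examples in $U$ whose label agrees with $\sigma$.
> 4. Return all classifiers obtained.

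> **List**$(S,\tau,j)$, for a power of two $\tau\le1$
>
> 1. Start with the list containing the constant $+1$.
> 2. Repeat $\lceil2jK/D\rceil$ times. Take the next three blocks $Z_1,Z_2,Z_3$ of $2^jD/\tau$ examples each from $S$. Add $\mathrm{maj}(u_1,u_2,u_3)$ to the list for all
>    - $u_1\in\mathrm{Refine}(Z_1,\emptyset,j)$,
>    - $u_2\in\mathrm{Refine}(Z_2,\mathrm{Mis}(u_1),j)$,
>    - $u_3\in\mathrm{Refine}(Z_3,\mathrm{Mis}(u_1)\cup\mathrm{Mis}(u_2),j)$.
> 3. Return the list.

Each call to List reads its sample from the beginning.

> **Algorithm 1: Agnostic boosting by chained lists**
>
> 1. Let $n'=\lfloor n/4\rfloor$. If $n'<C_1K$, return $+1$. Otherwise take four disjoint parts $S_1,\dots,S_4$ of the sample, each of size $n'$.
> 2. Let $t_0$ be the least power of two that is at least $C_1K/n'$. For $t=t_0,2t_0,\dots,1$, let $\hat g$ minimize $\mathrm{err}_{S_2}$ over $\mathrm{List}(S_1,t,1)$. Stop as soon as $\mathrm{err}_{S_2}(\hat g)\le6At$.
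> 3. Set $\tau=\min\{1,16At\}$ and $J=\lfloor\frac12\log_2(\tau n'/K)\rfloor$.
> 4. Set $G_0=\{g_0\}$ and $G_j=\mathrm{List}(S_3,\tau,j)$ for $1\le j\le J$. Add $\hat g$ to $G_1$.
> 5. Set $\ell_j=(2B+2)jK/n'$ and $\mathrm{pen}_j(g,g')=2\sqrt{\Delta_{S_4}(g,g')\,\ell_j}+4\ell_j$.
> 6. Among all *chains* $(g_1,\dots,g_k)\in G_1\times\dots\times G_k$ with $1\le k\le J$, find one minimizing
> $$\mathrm{err}_{S_4}(g_k)+\sum_{j=1}^k\mathrm{pen}_j(g_{j-1},g_j).$$
> Return its last element $v$.

Step 2 estimates the noise level, so suppose that $\tau$ is of order $\tau_f+K/n$. Boosting every labeling produced by Labelings on the whole sample would give about $(n/D)^D$ candidates. A union bound over them would leave a factor $\ln(n/D)$ in the error. Two ideas remove it.

The first is that clean error $O(2^{-j}\tau)$ can be reached with about $2^{O(jD)}$ candidates, however small $\tau$ is. A block of $2^jD/\tau$ examples has only $O(2^jD)$ points in a region $U$ of mass $O(\tau)$, so we can afford to enumerate their labelings. Outside $U$ we subsample at rate $2^{-j}$, which avoids all noisy examples with probability $2^{-O(D)}$. One of the resulting classifiers has clean error $O(2^{-j}\tau)$ inside $U$ and $O(\tau)$ overall. The overall bound keeps its mistake set small enough to serve as the next region. After three stages, any two of the classifiers rarely err on the same clean example, so their majority is accurate.

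The second idea concerns selection. Chaining needs consecutive approximations to be close, but small clean error says nothing about behavior on noisy examples. Identity (4) resolves this. A classifier with small clean error that is far from $f$ has *smaller* error than $f$, and this gain pays for the variance of the last link. So the good chain can end at its first element that is far from $f$. The earlier links cost
$$\sum_jO\Big(\sqrt{2^{-j}\tau\cdot jK/n}\Big)=O\Big(\sqrt{\tau K/n}\Big).$$

For Theorem 3, we plant a hidden random set inside the positively labeled points. The weak learner answers with a decoy, independent of this set, whenever a decoy is good enough. Decoys handle every query whose weight is concentrated on few points. Any other query is very unlikely to put enough weight on the hidden set to force the weak learner to reveal it.

## 5 Conclusion

Agnostic boosting is possible at the optimal statistical rate for every noise level. Error above $\kappa\,\mathrm{err}^*$ can be reached in polynomial time, while going below it requires exponentially many calls to the weak learner. The exponent is $\Theta(d/\theta^2)$ when the gap $s$ is constant and $d$ is at least logarithmic in the other parameters. We leave open the right exponent as $s\to0$, and whether (1) and (2) can be achieved without knowing $d$ and $\theta$.

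## Appendix A. Formal proof of Theorem 2

**Theorem 5.** There is a universal constant $C$ such that the following holds. Let $\mathcal W$ satisfy Definition 1 with $\mathrm{VC}(\mathcal H)\le d$, let $\delta\in(0,1)$, and let $\mathcal D$ be any distribution. With probability at least $1-\delta$ over a sample from $\mathcal D^n$ and the internal randomness, Algorithm 1 returns $v$ with
$$\mathrm{err}_{\mathcal D}(v)\le\mathrm{err}^*+C\sqrt{\mathrm{err}^*K/n}+CK/n$$
within $(2+\mathrm{err}^*n/K)^{CD}\big(nm_0/(1-\delta_0)\big)^C$ steps. With $\mathrm{err}^*$ replaced by $1$, the time bound holds on every run.

We first state five lemmas. Lemmas 7–10 are proved in Appendix D.

Call Weak *ideal* if it is a fixed function of its query, returns only members of $\mathcal H$ with correlation at least $\theta$, and never fails on a query labeled by $f$. Lemmas 6–9 assume that Weak is ideal. Their bounds on size and cost hold without this assumption.

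**Lemma 6 (Larsen and Ritzert, 2022, Theorem 5).** There is a universal power of two $A\ge8$ such that the following holds. Let $P$ be a distribution labeled by $f$, and let $b\ge D$. With probability at least $1-e^{-b}$ over $Z\sim P^m$,
$$\mathrm{err}_P(\mathrm{Boost}(Z))\le Ab/(2m).$$
Boost uses $\mathrm{poly}(m,1/\theta)$ steps and queries.

Their bound is $O((d/\theta^2+b)/m)$, which takes this form because $b\ge D$.

**Lemma 7.** Labelings$(x_1,\dots,x_k)$ contains $(f(x_1),\dots,f(x_k))$. For any $\bar k\ge\max\{k,D\}$, at most $(e\bar k/D)^D$ labelings survive each step.

**Lemma 8.** Let $\tau\in[\tau_f,1]$ be a power of two, let $j\ge1$, and let $U$ be a fixed region with $\mathcal D(U)\le4A\tau$. Let $Z\sim\mathcal D^m$ with $m=2^jD/\tau$. With probability at least $1-5e^{-D}$, Refine$(Z,U,j)$ contains $u$ with
$$\mathrm{cl}(u)\le A\tau\qquad\text{and}\qquad\mathbb P\big[(x,y)\in U,\ u(x)\ne y=f(x)\big]\le A2^{-j}\tau .$$

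**Lemma 9.** List$(S,\tau,j)$ reads at most $9j2^jK/\tau$ examples and returns at most $(K/D)2^{O(jD)}$ classifiers. This number is at most $e^{BjK}-1$ for a universal constant $B$. If $\tau\ge\tau_f$ and $S$ is i.i.d. from $\mathcal D$, then with probability at least $1-e^{-jK}$ the list contains $g$ with $\mathrm{cl}(g)\le2A2^{-j}\tau$.

**Lemma 10.** Fix $g,g'$ and $\ell>0$, and let $S\sim\mathcal D^{n'}$. With probability at least $1-4e^{-n'\ell}$,
$$\big|(\mathrm{err}_{\mathcal D}-\mathrm{err}_S)(g')-(\mathrm{err}_{\mathcal D}-\mathrm{err}_S)(g)\big|\le2\sqrt{\Delta_S(g,g')\ell}+4\ell\le3\sqrt{\Delta_{\mathcal D}(g,g')\ell}+7\ell .$$

**Proof of Theorem 5.** If $n'<C_1K$, the claim is trivial for large $C$. So assume $n'\ge C_1K$. Then $t_0\le1$, and step 2 stops at $t=1$ at the latest.

Put $\lambda=\tau n'/K\ge2^{12}$. The lists have enough data: $18K/t\le n'$ in step 2, and $9J2^J\le4.5\sqrt\lambda\log_2\lambda\le\lambda$ in step 4.

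**Computational complexity analysis.** We have $1/\theta^2\le K\le n$. By Lemmas 6, 7 and 9, steps 2–4 use $2^{O(JD)}\mathrm{poly}(n)$ operations and queries to Weak. Step 6 is a shortest-path computation in the layered graph on $G_0,\dots,G_J$, so its cost has the same form. Each query costs $\mathrm{poly}(n,m_0,M)$.

Finally, $2^J\le\sqrt\lambda$. We always have $\lambda\le n/K$, and on the event $E_1$ below we have $\lambda=O(1+\mathrm{err}^*n/K)$. This gives both time bounds.

**Reduction to an ideal oracle.** Imagine drawing the random bits of Weak in advance, independently for each possible query. Then Weak is a fixed function, independent of the sample and of the marks. Make it ideal by replacing each failure on a query labeled by $f$ with some $h\in\mathcal H$ of correlation at least $\theta$. Such an $h$ exists by Definition 1.

On a new query labeled by $f$, each call to $\mathcal W$ achieves correlation $2\theta$ with probability at least $1-\delta_0$. So Weak fails with probability at most $\delta_0^M\le n^{-C_0K}$. There are at most $n^{O(D)}$ queries. For large $C_0$, the real and ideal runs therefore coincide with probability at least $1-e^{-K}$. From now on we fix the ideal oracle.

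**Generalization error analysis.** Let $\eta_j=2A2^{-j}\tau$, and consider three events.

- $E_1$: $\ \mathrm{err}_{\mathcal D}(\hat g)\le\tau\le32A\max\{\tau_f,C_1K/n'\}$.
- $E_2$: if $\tau\ge\tau_f$, then for each $1\le j\le J$ some $g_j^*\in G_j$ has $\mathrm{cl}(g_j^*)\le\eta_j$.
- $E_3$: for each $1\le j\le J$, the conclusion of Lemma 10 holds on $S_4$ with $\ell=\ell_j$ for all pairs in $G_{j-1}\times G_j$.

Assume that all three hold. By $E_3$ and telescoping, the true and empirical errors of the last element of any chain differ by at most the chain's total penalty. The choice of $v$ then gives, for every chain $(g_1,\dots,g_k)$,
$$\mathrm{err}_{\mathcal D}(v)\le\mathrm{err}_{\mathcal D}(g_k)+\sum_{j=1}^k\Big(6\sqrt{\Delta_{\mathcal D}(g_{j-1},g_j)\,\ell_j}+14\ell_j\Big).\tag{5}$$

Let $r=\sqrt{\tau K/n'}$. Since $\sqrt\lambda/2\le2^J\le\sqrt\lambda$, we have
$$\eta_J=O(r),\qquad\sum_{j=1}^J\ell_j=O(J^2K/n')=O(r),\qquad\sum_{j=0}^{J-1}\sqrt{\eta_j\ell_{j+1}}=O(r).\tag{6}$$
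The last estimate uses the convergence of $\sum_j\sqrt{(j+1)2^{-j}}$. We claim that $\mathrm{err}_{\mathcal D}(v)\le\tau_f+O(r)$. By $E_1$, this implies the stated error bound.

If $\tau<\tau_f$, apply (5) to the one-element chain $(\hat g)$. Since $\Delta_{\mathcal D}(g_0,\hat g)=\mathrm{err}_{\mathcal D}(\hat g)\le\tau$, the claim follows.

Now suppose $\tau\ge\tau_f$. Put $g_0^*=g_0$ and $s_j=\Delta_{\mathcal D}(g_j^*,f)$, so that $s_0=\tau_f\le4\eta_0$. Let $k$ be the first index in $\{1,\dots,J\}$ with $s_k>4\eta_k$, and let $k=J$ if there is none. Then $s_j\le4\eta_j$ for all $j<k$. The triangle inequality and the monotonicity of $\ell_j$ give
$$\begin{aligned}6\sum_{j=1}^k\sqrt{\Delta_{\mathcal D}(g_{j-1}^*,g_j^*)\,\ell_j}&\le6\sqrt{s_k\ell_k}+12\sum_{j=0}^{k-1}\sqrt{s_j\ell_{j+1}}\\&\le\frac{s_k}2+18\ell_k+24\sum_{j=0}^{k-1}\sqrt{\eta_j\ell_{j+1}} .\end{aligned}$$
By (4), $\mathrm{err}_{\mathcal D}(g_k^*)\le\tau_f+2\eta_k-s_k$. Substituting both bounds into (5) and using (6), we get
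$$\mathrm{err}_{\mathcal D}(v)\le\tau_f+\big(2\eta_k-s_k/2\big)+O(r).$$
If $s_k>4\eta_k$, the term in parentheses is negative. Otherwise $k=J$, and it is at most $2\eta_J=O(r)$. This proves the claim.

**The probability of $E_1$.** Imagine generating the lists of step 2 for all $t$ before looking at $S_2$. Let $t_*$ be the least power of two that is at least $\max\{t_0,\tau_f\}$.

By Lemma 9 and (4), except with probability $e^{-K}$, the list at $t_*$ contains a classifier of error at most $2At_*$. Its error on $S_2$ exceeds $6At_*$ with probability at most $e^{-2At_*n'}\le e^{-K}$. Outside these two events the loop stops at some $t\le t_*\le2\max\{\tau_f,C_1K/n'\}$. This gives the upper bound on $\tau$.

A classifier of error above $16At$ passes the stopping test with probability at most $e^{-2Atn'}$. A union bound over all scales $t=2^it_0$ and their lists shows that some such classifier passes with probability at most
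$$\sum_{i\ge0}e^{BK-2^i(B+2)K}\le e^{-K}.$$
Outside this event, $\mathrm{err}_{\mathcal D}(\hat g)\le\tau$. Hence $E_1$ fails with probability at most $3e^{-K}$.

**The probabilities of $E_2$ and $E_3$.** The value $\tau$ is independent of $S_3$. By Lemma 9, $E_2$ fails with probability at most $\sum_{j\ge1}e^{-jK}\le2e^{-K}$. The lists are independent of $S_4$. By Lemma 10, $E_3$ fails with probability at most $\sum_{j\ge1}4e^{2BjK}e^{-(2B+2)jK}\le e^{-K}$.

Including the reduction to an ideal oracle, the total failure probability is at most $7e^{-K}\le\delta$. ∎

## Appendix B. Proofs of Theorems 3 and 4

We use the inequality of Kearns and Saul (1998), proved in full by Berend and Kontorovich (2013). If $\xi$ is Bernoulli with mean $a\in(0,1)$, then for all real $\lambda$,
$$\mathbb Ee^{\lambda(\xi-a)}\le e^{\Lambda_a\lambda^2/4},\qquad\Lambda_a=\frac{1-2a}{\ln((1-a)/a)},\qquad\Lambda_{1/2}=\frac12 .$$
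The number $\Lambda_a$ is the logarithmic mean of $a$ and $1-a$. It is at most their arithmetic mean $1/2$. By monotonicity it is also at most $(1-a)/\ln(1/a)$. Hence $1/\Lambda_a\ge\frac12\ln(e^2/a)$. For independent copies $\xi_x$, weights with $\|z\|_2^2\le V$, and $b>0$, Chernoff's method gives
$$\mathbb P\Big[\sum_xz_x(\xi_x-a)>b\Big]\le(e^2/a)^{-b^2/(2V)}.\tag{7}$$

**Proof of Theorem 3.** Set
$$a_0=\frac{\varepsilon}{L+\varepsilon},\quad\zeta=\frac{a_0s}4,\quad a=a_0+2\zeta,\quad\rho=\frac{\varepsilon_0}{\gamma_0}-\frac s4,\quad\beta=\frac{2(L+\varepsilon)}{1-\zeta}.$$
Then $\beta<1$ and $\rho-a\ge s/4$. Also $a\le3a_0/2$, so $e^2/a\ge2+L/\varepsilon$. Let $t=\lfloor d/8\rfloor$, $N=\max\{t,\lceil32n/\zeta^2\rceil\}$ and $\mathcal X=\{0,1,\dots,N\}$.

**The instance.** Let $Y_0=-1$, and let $Y_1,\dots,Y_N$ be uniform signs. Let $\xi_x$, for $x\in\mathcal X$, be Bernoulli with mean $a$. All these variables are independent. Set $f(x)=+1$ exactly when $Y_x=\xi_x=1$, and let $\mathcal F=\{f\}$. The distribution $\mathcal D$ puts mass $1-\beta$ on $(0,-1)$ and mass $\beta/N$ on each $(x,Y_x)$ with $x\ge1$.

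The classifier $f$ errs on each $x\ge1$ independently with probability $(1-a)/2$. By Hoeffding's inequality, with probability at least $1-e^{-16}$,
$$\mathrm{err}^*\le\frac\beta2(1-a+\zeta)=(L+\varepsilon)\frac{1-a_0-\zeta}{1-\zeta}\le(L+\varepsilon)(1-a_0)=L .$$

**The decoys.** Represent an input $((x_i,y_i))_{i\le m_0}$ to the weak learner by the vector $w$ with $w_x=\frac1{m_0}\sum_{i:x_i=x}y_i$. Then $\|w\|_1\le1$, and the empirical correlation of $h$ is $\langle h,w\rangle$. Let $I$ index $t$ entries of $w$ of largest absolute value. Let $z$ be $w$ with those entries set to zero, and let $\bar z=\sum_xz_x$.

Let $\mathcal H_1$ consist of the functions that differ from a constant on at most $t$ points. Let $\mathcal H_2$ be a set of at most $8^t$ functions, chosen below without reference to $Y$ or $\xi$. Define
$$u(w)=\max_{h\in\mathcal H_1\cup\mathcal H_2}\langle h,w\rangle\ \ge\ \|w_I\|_1+|\bar z| .\tag{8}$$
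If $u(w)<4\theta$, then $\|z\|_\infty\le4\theta/t$, and so $\|z\|_2^2\le4\theta/t$. For the first bound of the theorem we take $\mathcal H_2=\emptyset$ and $V=4\theta/t$.

For the second bound, we choose $\mathcal H_2$ so that $u(w)<4\theta$ implies $\|z\|_2^2\le V:=64\theta^2/t$. This needs a lower bound on the tail of a Rademacher sum, in the spirit of Montgomery-Smith (1990).

Consider an input with $\|z\|_\infty\le4\theta/t$ and $\|z\|_2^2>V$. The vector $\mu=8\theta z/\|z\|_2^2$ satisfies
$$\|\mu\|_\infty\le\tfrac12,\qquad\|\mu\|_2^2\le t,\qquad\langle\mu,w\rangle=8\theta .$$
Let $P_\mu$ be the product distribution on $\{\pm1\}^{\mathcal X}$ with mean $\mu$, and let $P_0$ be the uniform one. Since $\langle h,w\rangle\le1$, we have $P_\mu[\langle h,w\rangle\ge4\theta]\ge4\theta$. The density $dP_\mu/dP_0$ has second moment $\prod_x(1+\mu_x^2)\le e^t$ under $P_0$. Cauchy–Schwarz now gives
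$$P_0[\langle h,w\rangle\ge4\theta]\ge16\theta^2e^{-t}.$$

Draw $8^t$ functions from $P_0$. The probability that some such input has correlation below $4\theta$ with all of them is at most $(2N+2)^{m_0}\exp(-16\theta^22^t)$. We have $1/\theta^2\le m_0$ and $\ln(2N+2)=O(\ln(nm_0/\varepsilon))$. So this probability is below one when $d\ge C\ln(m_0\ln(n/\varepsilon))$, and a suitable $\mathcal H_2$ exists.

Let $\mathcal H=\mathcal H_1\cup\mathcal H_2\cup\{f\}$. The VC dimension of a union of two classes is at most one more than the sum of their dimensions. Hence $\mathrm{VC}(\mathcal H)\le(2t+1)+3t+1\le d$.

**The weak learner.** Let $\mathcal W_0$ return a maximizer in (8), breaking ties by a fixed rule. Let $\mathcal W$ do the same, except that it returns $f$ when
$$u(w)<4\theta\qquad\text{and}\qquad\langle f,w\rangle>u(w)+\rho .\tag{9}$$
On inputs whose length is not $m_0$, both return a constant function.

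We check Definition 1. Fix $Q$, and put $c_f=\mathrm{cor}_Q(f)$ and $\eta=\theta s/4$. By VC uniform convergence and the choice of $m_0$, with probability at least $1-\delta_0$ all empirical correlations in $\mathcal H$ are within $\eta$ of their true values. On this event there are three cases.

- If $u(w)\ge4\theta$, the output has correlation at least $2\theta\ge\gamma_0c_f-\varepsilon_0$.
- If (9) holds, then $c_f\ge\rho-\eta\ge0$. The output $f$ therefore has correlation $c_f\ge\gamma_0c_f-\varepsilon_0$.
- Otherwise, $u(w)\ge\gamma_0u(w)\ge\gamma_0(c_f-\eta-\rho)$. The output has correlation at least $\gamma_0c_f-\varepsilon_0+\gamma_0s/4-2\eta$. This suffices because $\gamma_0\ge2\theta$.

**A fixed query rarely reveals $f$.** Fix $Y$ and an input with $u(w)<4\theta$. Let $z^+$ be the positive part of $z$, so that $2\|z^+\|_1\le1+\bar z$. Since $0\le f(x)+1\le2\xi_x$,
$$\langle f,z\rangle\le2\sum_xz_x^+\xi_x-\bar z\le2\sum_xz_x^+(\xi_x-a)+a+|\bar z| .$$
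Together with (8), this gives $\langle f,w\rangle\le u(w)+a+2\sum_xz_x^+(\xi_x-a)$. Thus (9) requires $\sum_xz_x^+(\xi_x-a)>s/8$. By (7), its probability over $\xi$ is at most
$$\pi:=(2+L/\varepsilon)^{-s^2/(128V)} .$$

**Adaptive queries.** Run the booster with $\mathcal W_0$, aborting if it attempts more than $q$ calls. This run depends on $Y$, the sample and the booster's coins, and is independent of $\xi$. Hence, with probability at least $1-q\pi$, none of its queries satisfies (9). In that case it coincides with the run with $\mathcal W$.

Given the sample and the coins, the output of the run with $\mathcal W_0$ is fixed, while at least $N-n$ labels remain independent and uniform. The expected number of mistakes on these points is at least $N/2-N\zeta/4$. Error at most $L+\varepsilon=\beta(1-\zeta)/2$ allows at most $N/2-N\zeta/2$ mistakes. By Hoeffding's inequality, this has probability at most $e^{-N\zeta^2/8}\le e^{-4}$.

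Averaging the booster's guarantee over the instance gives $\frac23(1-e^{-16})\le e^{-4}+q\pi$. So $q\ge1/(2\pi)$, and the two values of $V$ give the two bounds. ∎

**Proof of Theorem 4.** We may assume $n\ge2$. Split the sample into halves $S,S'$ of size $m=\lfloor n/2\rfloor$. Fix $f\in\mathcal F$ with $\mathrm{err}_{\mathcal D}(f)\le\mathrm{err}^*+1/(\kappa n)$.

Start with weights $p_1=(1,\dots,1)\in[0,1]^m$ on $S$. In round $r=1,\dots,m$, call $\mathcal W$ on $\lceil\ln(4m/\delta)/(1-\delta_0)\rceil$ independent samples from the distribution proportional to $p_r$. Let $h_r$ be the output most correlated with that distribution. If $p_r=0$, take $h_r=h_{r-1}$ instead. Put
$$a_{r,i}=1-\frac{y_ih_r(x_i)}{2\theta},$$
and let $p_{r+1,i}$ be the projection of $p_{r,i}+\theta a_{r,i}/\sqrt m$ onto $[0,1]$.

With probability at least $1-\delta/4$, every round satisfies
$$\sum_ip_{r,i}y_ih_r(x_i)\ge\sum_ip_{r,i}\big(\gamma_0y_if(x_i)-\varepsilon_0\big)\ge2\theta\sum_ip_{r,i}-2\gamma_0m\,\mathrm{err}_S(f).$$
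Hence $\frac1m\sum_ip_{r,i}a_{r,i}\le2\kappa\,\mathrm{err}_S(f)$.

Since $|a_{r,i}|\le1/\theta$, the regret bound for projected gradient ascent (Zinkevich, 2003) gives, for each $i$,
$$\max\Big\{0,\sum_ra_{r,i}\Big\}\le\sum_rp_{r,i}a_{r,i}+\frac{\sqrt m}\theta .$$
Let $F=\frac1{2\theta m}\sum_rh_r$ and $\psi(z)=\min\{1,\max\{0,(1-z)/2\}\}$. Averaging over $i$ yields
$$\frac1m\sum_i\psi(y_iF(x_i))\le\kappa\,\mathrm{err}_S(f)+\frac1{2\theta\sqrt m}.$$

The function $F$ lies in $\mathrm{conv}(\mathcal H)/(2\theta)$, and $\psi$ is bounded and $\frac12$-Lipschitz. We apply (3), the contraction inequality and the Rademacher generalization bound (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Except with a further probability $\delta/4$,
$$\mathbb E_{\mathcal D}\,\psi(yF(x))\le\kappa\,\mathrm{err}_S(f)+O\big(\sqrt{K/m}\big).$$

The left side is the average of $\mathrm{err}_{\mathcal D}(\mathrm{sign}(F-b))$ over a uniform $b\in[-1,1]$. These classifiers form a class of VC dimension at most one. Return the one with least error on $S'$. Except with probability $\delta/4$, its error exceeds the average by at most $O(\sqrt{\ln(4/\delta)/m})$.

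Finally, we may assume $\kappa\,\mathrm{err}_{\mathcal D}(f)\le1$ and $\kappa\ln(4/\delta)\le m$, since otherwise the claim is trivial. Bernstein's inequality then gives
$$\kappa\,\mathrm{err}_S(f)\le\kappa\,\mathrm{err}_{\mathcal D}(f)+O\big(\sqrt{\kappa\ln(4/\delta)/m}\big)$$
except with probability $\delta/4$. Since $1\le\kappa\le1/\theta$, the theorem follows. ∎

## Appendix C. Auxiliary results

The first result shows that (1) cannot be improved.

**Proposition 11.** Let $d\ge C\ln(1/\theta)$ for a large universal constant $C$. For sufficiently large $m_0$, there is a $(\gamma_0,\varepsilon_0,\delta_0,m_0)$ agnostic weak learner with $\mathrm{VC}(\mathcal H)\le d$ for the class of all labelings of $\Omega(d/\theta^2)$ points.

**Proof.** Let $\gamma=\min\{1,4\theta\}$. Da Cunha, Larsen and Zou (2026) prove that there is a class $\mathcal H$ of VC dimension at most $d$ on $\Omega(d/\gamma^2)$ points with the following property. For every labeling and every distribution on the points, some $h\in\mathcal H$ has correlation at least $\gamma$.

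Given $Q$, let $w_x=Q(x,1)-Q(x,-1)$. The best labeling has correlation $c=\|w\|_1$, and the property gives $h\in\mathcal H$ with correlation at least $\gamma c$. Put $\eta=\min\{\varepsilon_0,\gamma-2\theta\}>0$. The inequality $\gamma c-\eta\ge\gamma_0c-\varepsilon_0$ holds at $c=0$ and at $c=1$, hence on all of $[0,1]$. So empirical risk minimization over $\mathcal H$ satisfies Definition 1 for large $m_0$. ∎

Every booster thus yields an agnostic learner for a class of VC dimension $\Omega(d/\theta^2)$. The classical minimax lower bounds then match (1) in their usual range of parameters; see Devroye, Györfi and Lugosi (1996) and the introduction of Mathiasen et al. (2026).

The second result covers small $m_0$. As in the simplified bounds of CHP, we treat $\delta_0$ as a constant and assume that $d^*\ge1$ is known.

**Proposition 12.** Let $T=\min\{d^*,\ln n\}/\theta^2$. There is a booster that attains (1) with probability at least $1-\delta$, makes $O(n^{m_0+1}\ln n)$ calls to $\mathcal W$, and runs in time $n^{O(m_0T)}$.

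**Proof.** We may assume $n'\ge C_1K$. Draw $\Theta(n\ln n)$ seeds for $\mathcal W$ once. Implement Weak$(Q)$ by trying every seed on every $m_0$-tuple from the support of $Q$, storing the outputs of $\mathcal W$. All queries are supported on the at most $n$ relabeled points of $S_1$ and $S_3$. This bounds the number of calls.

Condition on the sample. Consider the distributions on these points that are labeled by $f$ and whose weights are multiples of $1/\lceil n/\theta\rceil$. There are $e^{O(n\ln n)}$ of them. For each one, averaging in Definition 1 gives a tuple from its support on which a random seed achieves correlation $2\theta$ with probability at least $1-\delta_0$. So, except with probability $e^{-K}$, each has a successful seed. Every query labeled by $f$ is within $\ell_1$-distance $\theta$ of such a distribution whose support lies inside its own. Hence Weak never fails on these queries, and the error analysis of Appendix A applies.

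A labeling that survives in Labelings has margin $\theta/2$ under an average of $O(\ln(n)/\theta^2)$ stored hypotheses; see (10) below. The pruning lemma of CHP states that a vote with margin $\theta/2$ on a sample can be replaced by an average of $O(d^*/\theta^2)$ of its members with the same signs there. So at most $\Gamma=n^{O(m_0T)}$ labelings survive each step.

If $e^D\le\Gamma$, all lists have size $\Gamma^{O(1)}$, and Algorithm 1 runs in time $\Gamma^{O(1)}$. If $\Gamma<e^D$, we instead run Boost on $S_1$ relabeled by each output of Labelings, and return the candidate with least error on $S_2$. By Lemma 6 with $b=K$, except with probability $e^{-K}$, one candidate disagrees with $f$ on a set of mass $O(K/n)$. There are at most $e^D$ candidates, so Bernstein's inequality and a union bound give (1). ∎

## Appendix D. Deferred proofs

**Proof of Lemma 7.** The ideal oracle never fails on queries labeled by $f$, so every prefix of that labeling survives.

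To test $\sigma\in\{\pm1\}^i$, multiplicative weights treats the $i$ examples as experts. In round $r$ it sends its current distribution to Weak, receives $h_r$, and charges expert $l$ the loss $(1+\sigma_lh_r(x_l))/2$. With the standard learning rate, its regret after $R$ rounds is at most $\sqrt{R\ln(i)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). If $\sigma$ survives, the choice $R=\lceil8\ln(2i)/\theta^2\rceil$ gives
$$\min_{l\le i}\frac1R\sum_{r=1}^R\sigma_lh_r(x_l)\ge\theta-\sqrt{2\ln(i)/R}\ge\theta/2.\tag{10}$$

Suppose the survivors shatter a set of $b$ indices. Averaging (10) over these indices shows that every sign pattern on them has correlation at least $\theta/2$ with some $h\in\mathcal H$. By (3), $\theta/2\le c_0\sqrt{d/b}$, so $b\le D$. The Sauer–Shelah lemma finishes the proof. ∎

**Proof of Lemma 8.** Put $p=2^{-j}\le1/2$. In expectation, $Z$ has at most $4A2^jD$ examples in $U$ and at most $2^jD$ noisy examples. Except with probability $2e^{-D}$, neither count exceeds three times its bound.

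In that case Refine passes step 1. Moreover, each round marks no noisy example with probability at least $(1-p)^{3D/p}\ge64^{-D}$. Extend the rounds to an infinite independent sequence, and let $i^*$ be the first round that marks no noisy example. Then $i^*\le D\cdot64^D$, except with a further probability $e^{-D}$.

Let $Z^*$ consist of the clean examples in $U$ and the examples marked in round $i^*$, in their original order. On the events above, Lemma 7 shows that Refine runs Boost on $Z^*$.

We now find the law of $Z^*$, without conditioning on those events. Given $Z$, the index $i^*$ depends only on the marks of noisy examples. So the marks of the clean examples outside $U$ in round $i^*$ are still independent with mean $p$. Thus $Z^*$ is distributed as if each example of $Z$ were kept independently with probability
$$\phi(x,y)=\mathbf 1\{y=f(x)\}\cdot\begin{cases}1,&(x,y)\in U,\\p,&(x,y)\notin U.\end{cases}$$
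Let $\mu=\mathbb E_{\mathcal D}\phi$. The length of $Z^*$ is binomial with parameters $m$ and $\mu$. Given its length, $Z^*$ is i.i.d. from $P=\phi\mathcal D/\mu$, which is labeled by $f$.

We claim that, except with probability $2e^{-D}$, the classifier $u=\mathrm{Boost}(Z^*)$ satisfies
$$\mathbb E_{\mathcal D}\big[\phi(x,y)\,\mathbf 1\{u(x)\ne y\}\big]\le AD/m=A2^{-j}\tau.\tag{11}$$
If $m\mu\le8D$, this holds for every $u$. Otherwise $|Z^*|\ge m\mu/2$ except with probability $e^{-D}$. Lemma 6 then gives $\mathrm{err}_P(u)\le AD/(m\mu)$ except with probability $e^{-D}$, which is (11).

On clean examples, $\phi\ge2^{-j}$ everywhere and $\phi=1$ on $U$. Both conclusions follow from (11). ∎

**Proof of Lemma 9.** There are at most $3jK/D$ repetitions, each reading $3\cdot2^jD/\tau$ examples. By Lemma 7, each call to Refine returns at most $D\cdot64^D(12eA2^j)^D=2^{O(jD)}$ classifiers. The bounds on sample size and list size follow, since $K\ge D$.

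Suppose $\tau\ge\tau_f$, and consider one repetition. By (4), a classifier supplied by Lemma 8 has error at most $2A\tau$. We can therefore apply that lemma three times in succession, each time conditioning on the earlier blocks and marks. The three regions have mass at most $0$, $2A\tau$ and $4A\tau$. All three applications succeed except with probability $15e^{-D}\le e^{-D/2}$.

If the majority of the resulting $u_1,u_2,u_3$ errs on a clean example, then either $u_2$ errs inside $\mathrm{Mis}(u_1)$, or $u_3$ errs inside $\mathrm{Mis}(u_1)\cup\mathrm{Mis}(u_2)$. Its clean error is therefore at most $2A2^{-j}\tau$. The $\lceil2jK/D\rceil$ repetitions are independent, so they all fail with probability at most $e^{-jK}$. ∎

**Proof of Lemma 10.** Let $X=\mathbf 1_{\mathrm{Mis}(g')}-\mathbf 1_{\mathrm{Mis}(g)}$, $\Delta=\Delta_{\mathcal D}(g,g')$ and $\hat\Delta=\Delta_S(g,g')$. Both $X$ and $|X|$ take values in $[-1,1]$ and have second moment $\Delta$. By Bernstein's inequality, with probability at least $1-4e^{-n'\ell}$, both empirical means are within $\sqrt{2\Delta\ell}+\ell$ of their expectations.

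For $|X|$ this gives $|\hat\Delta-\Delta|\le\Delta/2+2\ell$. Hence $\Delta\le2\hat\Delta+4\ell$ and $\hat\Delta\le3\Delta/2+2\ell$. It follows that
$$\sqrt{2\Delta\ell}+\ell\le2\sqrt{\hat\Delta\ell}+4\ell\le3\sqrt{\Delta\ell}+7\ell ,$$
and the deviation bound for $X$ completes the proof. ∎
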